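# Minimax Rates of Off-Policy Policy Gradient Estimation via Rare Events and the Coin Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Zhang, Ji, Zhang and Wang (2022) estimate a policy gradient from $K$ off-policy trajectories of length $H$ by fitted iteration (FPG). Under a positivity condition on the features, they bound its squared error by order $H^4\min\{B,H\}X/K$. Here $X$ is one plus a restricted $\chi^2$-divergence and $B$ is the largest leverage score. We determine the minimax risk of their problem up to absolute constants. For $B\gtrsim\max\{X,\sqrt H\}$, the first entry of their minimum can be lowered from $B$ to $\log(1+\sqrt{B/X}/H)$ and no further. Without positivity the risk is of order $H^4B/K$, even with three features and zero divergence. In fixed dimension, the dependence on the horizon is $H^2(\log H)^{2S-4}$ for MDPs with $S$ states, $H^3(\log H)^{2d-4}$ for linear MDPs with $d$ features, and $H^4$ under Bellman completeness alone. The logarithms come from the coin problem for branching programs. Clipped FPG attains all of these rates.

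## 1 Introduction

Off-policy policy gradient (PG) estimation asks for the derivative of a target policy's value, given only trajectories logged by another policy. The best known polynomial guarantees have variance of order at least $H^4$. Kallus and Uehara [11] obtain $H^4W$ when the density ratio is at most $W$. Ni et al. [13] allow linear function approximation and replace the ratio by a restricted $\chi^2$-divergence, at the cost of a factor $\min\{B,H\}$. Both papers argue optimality through instance-wise Cramér–Rao bounds. These do not say how large the optimal variance can be, so they leave open whether the worst-case guarantees are tight.

We answer this question with finite-sample upper and lower bounds that match up to absolute constants (Table 1). The lower bounds apply to all estimators, including biased ones and ones that know the behavior policy. There are three main findings.

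First, $\chi^2$ coverage is weaker for gradients than for values. A rare event can be covered well in $\chi^2$ and still carry a large score. This costs a logarithm of $B$, which saturates at $H$. The horizon exponent is therefore $3$ for bounded ratios, $4$ (with a logarithm) for large polynomial $B$, and $5$ only for exponential $B$. In discounted MDPs the logarithm never saturates (Appendix D).

Second, the positivity condition of [13] cannot be removed. Without it, the restricted divergence has no effect on the minimax rate.

Third, a linear MDP with $d$ features is no more sensitive to its policy than an MDP with $d$ states. Three Bellman-complete features, in contrast, already allow the largest possible sensitivity. Tabular, linear and Bellman-complete models of fixed dimension thus have three different horizon exponents.

| Class | Earlier upper bound | Minimax rate | Theorem |
|---|---|---|---|
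| Positivity, $1+\chi^2_{\mathcal F}\le X$ | $H^4X\min\{B,H\}$ [13] | $H^4X\min\{\log(1+\frac{\sqrt{B/X}}{H}),H\}$ | 6.2 |
| Tabular, density ratio $\le W$ | $H^4W$ [11, 13] | $H^3W$ | 6.2 |
| Bellman complete, $d\ge3$ | $H^4B\min\{B,H\}$ [13] | $H^4B$ | 6.3 |
| Linear MDP, fixed $d$ | $H^4B\min\{B,H\}$ [13] | $H^3(\log H)^{2d-4}B$ | 6.4 |
| Tabular, fixed $S$ | $H^4B$ [11, 13] | $H^2(\log H)^{2S-4}B$ | 6.4 |

**Table 1: Squared error in units of $G^2/K$,** where $G$ bounds the score. The parameter ranges are given in the theorems.

## 2 Problem Definitions

**Markov Decision Process.** An MDP has finite state and action spaces of arbitrary size, transition kernels $p_h$, deterministic rewards $r_h\in[0,1]$ for $h\in[H]$, and an initial distribution $\xi$. We write $x=(s,a)$. The target policy $\pi_{\theta,h}(a|s)$ has value functions $V_h,Q_h$, value $v$ and occupancy measures $\mu_h$. The data are $K$ independent trajectories $(x_h^k,r_h^k,s_{h+1}^k)_{h\in[H]}$. They start from $\xi$ and follow a Markov behavior policy with occupancy measures $\bar\mu_h$.

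**Off-Policy Policy Gradient Estimation.** The worst-case bounds of [13] are coordinatewise, so we take $\theta$ scalar. The symbol $\nabla$ denotes the derivative at $\theta=0$. Other quantities are evaluated at $\theta=0$ unless stated otherwise. An estimator $\hat y$ sees the data, the features, $\xi$ and the family $\pi_\theta$. The minimax risk over a class $\mathcal M$ of instances is
$$\mathcal R_K(\mathcal M)=\inf_{\hat y}\sup_{\mathcal M}\mathbb E(\hat y-\nabla v)^2 .$$

**Notations.** Given features $\phi(x)\in\mathbb R^d$, let $\mathcal F=\{\phi^\top c: c\in\mathbb R^d\}$ and
$$\Sigma_h=\mathbb E_{\bar\mu_h}\phi\phi^\top,\quad \|u\|_h^2=u^\top\Sigma_h^{-1}u,\quad \nu_h=\mathbb E_{\mu_h}\phi,\quad \omega_h=\phi^\top\Sigma_h^{-1}\nu_h .$$
The restricted divergence is given by $1+\chi^2_{\mathcal F}=\max_h\|\nu_h\|_h^2=\max_h\mathbb E_{\bar\mu_h}\omega_h^2$. Put $\varepsilon_h(x,s')=V_{h+1}(s')-(p_hV_{h+1})(x)$ and
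$$\Lambda=\sum_{h<H}\mathbb E_{x\sim\bar\mu_h,\;s'\sim p_h(\cdot|x)}\big[\big(\nabla(\omega_h(x)\,\varepsilon_h(x,s'))\big)^2\big].$$
This is the variance $\Lambda_\theta$ of [13]. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $H\ge12$.

## 3 Related Work

The closest works are [11, Theorem 2] and [13, Theorems 6.3 and 6.4], summarized in Table 1. The restricted divergence is due to Duan and Wang [8], who prove minimax bounds for values by perturbing transitions between high- and low-value states. Our lower bounds use the same device after first building up a large derivative. Recent analyses of linear value estimation include [3, 12]. On-policy, a gradient variance cubic in the horizon is known [20]. Recent lower bounds for PG methods [7, 14] and for horizon dependence in offline learning [18] concern finding a policy rather than estimating a gradient.

Our upper bounds adapt the total-variance argument of [4] and the truncated martingale analysis of [19]. Linear MDPs [10] are known to form a proper subclass of the Bellman-complete models [21].

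The coin problem asks how well a program with few states can detect a small bias [5, 6, 15]. We use the Fourier bound of [15, 16], in the form stated in [2], and the AND/OR construction of [6]. The decomposition of a low-rank channel into channels with few outputs is known in information theory; see [9, Proposition 1.1 and Theorem 1.2]. Aaronson and Drucker [1] accumulate a bias through small rotations in quantum automata, and our three-feature example borrows that idea.

## 4 Assumptions

We work under the assumptions of [13], writing $B$ for their $C_1d$. The first two are always in force.

**Assumption 4.1 (Bellman Completeness).** We have $1,r_h\in\mathcal F$. For every $\theta$ near $0$, $h<H$ and $f\in\mathcal F$, the function $x\mapsto\mathbb E^{\pi_\theta}[f(x_{h+1})\mid x_h=x]$ lies in $\mathcal F$.

**Assumption 4.2 (Boundedness).** Each $\Sigma_h$ is invertible and $\|\phi(x)\|_h^2\le B$ for all $x$. Also $|\nabla\pi_h(a|s)|\le G\,\pi_h(a|s)$.

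The last condition is the usual score bound, written so that it allows actions of probability zero. Note that $d=\mathbb E_{\bar\mu_h}\|\phi\|_h^2\le B$. The $\chi^2$ bound of [13] needs one more condition, which we impose only where stated.

**Assumption 4.3 (Positivity).** $\phi(x)^\top\Sigma_h^{-1}\phi(y)\ge0$ for all $x,y,h$.

An instance is *tabular* if $\phi$ is one-hot. Then positivity holds, $\omega_h=\mu_h/\bar\mu_h$, and the leverage bound says $\bar\mu_h(x)\ge1/B$ for all $x$ and $h$. An instance is a *linear MDP* if $p_h(s'|\cdot)\in\mathcal F$ for all $s'$ and $h$.

**Sensitivity.** Call $g$ a *sensitivity bound* if
$$\big|\nabla\,\mathbb E^{\pi_\theta}[f(x_j)\mid s_i=s]\big|\le g\quad\text{for all } i\le j,\ s,\text{ and all }[0,1]\text{-valued }f .$$
Rescaling $f$ and testing against unit vectors gives
$$|\nabla V_h|\le Hg,\qquad \|\nu_h\|_h^2\le B,\qquad \|\nabla\nu_h\|_h^2\le4Bg^2. \tag{1}$$
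The last two bounds also hold with $\mathbb E^{\pi_\theta}[\phi(x_h)\mid s_i=s]$ in place of $\nu_h$.

A *branching program* of width $d$ and length $n$ has a start state in $[d]$, maps $\sigma_i:[d]\times\{\pm1\}\to[d]$ for $i\in[n]$, and a set of accepting states. It reads $c\in\{\pm1\}^n$ in order and outputs $b(c)\in\{0,1\}$. For uniform $c$, define
$$L_d(n)=\max_b\sum_{i=1}^n\mathbb E[b(c)\,c_i].$$
The sum is the derivative of the acceptance probability with respect to the common mean of the bits. Complementing $b$ changes its sign.

**Proposition 4.4.** The number $G\sqrt H/2$ is always a sensitivity bound. If every matrix $(p_h(s'|x))_{x,s'}$ has rank at most $d$, where $d\ge2$, then so is $G\,L_d(H)$.

**Proposition 4.5 ([6, 15, 16]).** For $d\ge2$, the function $L_d$ is nondecreasing and subadditive. For fixed $d$, $L_d(n)=\Theta((\log n)^{d-2})$.

Both proofs are in Appendix C.

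## 5 Algorithm

We use unregularized FPG [13, Algorithm 2] in forward form. Let $\hat\Sigma_h=\frac1K\sum_k\phi(x_h^k)\phi(x_h^k)^\top$ and $\hat\nu_1=\nu_1$. For every $\theta$, set
$$\hat\omega_h=\phi^\top\hat\Sigma_h^{-1}\hat\nu_h,\qquad \hat\nu_{h+1}=\frac1K\sum_k\hat\omega_h(x_h^k)\sum_a\pi_{\theta,h+1}(a|s_{h+1}^k)\,\phi(s_{h+1}^k,a),$$
and let $\hat v=\frac1K\sum_{h,k}\hat\omega_h(x_h^k)\,r_h^k$. This is the fitted value estimate, with its matrix products taken from left to right. By the product rule, the output of FPG is $\nabla\hat v$.

Given a sensitivity bound $g$ for the class, *clipped FPG* returns the projection $\hat y$ of $\nabla\hat v$ onto $[-Hg,Hg]$. It returns $0$ if some $\hat\Sigma_h$ is singular.

## 6 Main Results

### 6.1 Finite-Sample Error Bound

**Theorem 6.1 (Mean Squared Error).** If $K\ge16B\max\{H,\log B\}$, then for an absolute constant $C$, clipped FPG satisfies
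$$\mathbb E(\hat y-\nabla v)^2\le\frac{2\Lambda}{K}+C\,\frac{B^2H^4g^2}{K^2}.$$
Moreover, $\Lambda\le10BH^3g^2$.

The corresponding result [13, Theorem 6.2] involves a condition number of the target covariance, which is unbounded over our classes. Theorem 6.1 does not.

### 6.2 Minimax Risk and Distribution Shift

Let $\mathcal M_+(B,X,W)$ consist of the instances that satisfy positivity, $1+\chi_{\mathcal F}^2\le X$ and $\max_{h,x}\omega_h(x)\le W$. Cauchy–Schwarz gives $\omega_h\le\sqrt{XB}$. Since $\omega_h\ge0$ has mean one under $\bar\mu_h$, we also have $1+\chi^2_{\mathcal F}\le W$. The relevant range is therefore $X\le W\le\sqrt{XB}$.

**Theorem 6.2 (Minimax Risk under Positivity).** Let $2\le X\le W\le\sqrt{XB}$, $B\ge160\max\{X,\sqrt H\}$ and $K\ge16B^2H^2$. Then
$$\mathcal R_K\big(\mathcal M_+(B,X,W)\big)\asymp\frac{G^2H^4X}{K}\,\min\Big\{H,\ \log\Big(1+\frac{W}{HX}\Big)\Big\}.$$
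The upper bound does not need the condition $B\ge160\max\{X,\sqrt H\}$. The lower bound holds for tabular instances with two actions and for all $K\ge B$.

Taking $W=\sqrt{XB}$ or $X=W$ gives the first two rows of Table 1. For exponentially large $B$, our construction attains $G^2H^5X/K$ with eleven states. The corresponding variance for value estimation, $\sum_h\mathbb E\,\omega_h^2\varepsilon_h^2$, is at most $H^3X$ for every $B$. So the logarithm is specific to gradients.

### 6.3 Minimax Risk without Positivity

Let $\mathcal M_{\rm BC}(B)$ consist of all instances satisfying Assumptions 4.1 and 4.2.

**Theorem 6.3 (Bellman-Complete Features).** Let $B\ge6$ and $K\ge16B\max\{H,\log B\}$. Then
$$\mathcal R_K(\mathcal M_{\rm BC}(B))\asymp G^2H^4B/K .$$
The lower bound holds for instances with $d=3$ and $\chi^2_{\mathcal F}=0$.

Hence no bound in terms of $G$, $H$, $d$ and $\chi^2_{\mathcal F}$ alone can control $K\mathcal R_K$. The bound that [13, Theorem 6.3] gives without positivity has leading squared error proportional to
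$$\min\{B,H\}\big(H^2G\max_h\|\nu_h\|_h+H\max_h\|\nabla\nu_h\|_h\big)^2/K.$$
By (1), this is at most $4G^2H^4B/K$ on our instances. That bound is therefore attained for every $B\ge6$.

### 6.4 Linear and Tabular MDPs

Let $\mathcal M_{\rm lin}(d,B)$ consist of the linear MDPs in $\mathcal M_{\rm BC}(B)$ with $d$ features. Let $\mathcal M_{\rm tab}(S,B)$ consist of its tabular instances with $S$ states.

**Theorem 6.4 (Reduction to the Coin Problem).**

(a) If $d\ge2$, $B\ge2d$ and $K\ge16B\max\{H,\log B\}$, then
$$\mathcal R_K(\mathcal M_{\rm lin}(d,B))\asymp G^2H^3L_d(H)^2\,B/K .$$

(b) If $S\ge2$, $B\ge9S$ and $K\ge16B\max\{H^2,\log B\}$, then
$$\mathcal R_K(\mathcal M_{\rm tab}(S,B))\asymp G^2H^2L_S(H)^2\,B/K .$$

The constants do not depend on $d$ or $S$. Proposition 4.5 now gives the last two rows of Table 1. Part (b) also shows that $B$ must grow with $H$ for tabular instances to attain the rate of Theorem 6.2.

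## 7 Conclusion

Clipped FPG is minimax optimal up to constants on all four classes. Among the guarantees of [13], the general bound is attained, the density-ratio bound improves by exactly a factor $H$, and the $\chi^2$ bound improves to a logarithm of the leverage. We have not determined the rate under positivity for $B\ll\sqrt H$, or the smallest $K$ at which the rates of Theorems 6.2 and 6.4(b) take effect.

## A Technical Lemmas

**Lemma A.1 (Le Cam).** Suppose two instances in $\mathcal M$ differ only in their transitions, their data distributions have KL divergence at most $1/2$, and their gradients differ by $D$. Then $\mathcal R_K(\mathcal M)\ge D^2/8$.

*Proof.* By Pinsker's inequality, the two distributions share mass at least $1/2$. For any estimate, the two squared errors sum to at least $D^2/2$. So the two risks sum to at least $D^2/4$. ∎

We bound divergences by the chain rule and $\mathrm{KL}(\mathrm{Ber}(q')\|\mathrm{Ber}(q))\le(q'-q)^2/(q(1-q))$. A *$\theta$-coin* is an independent random sign with mean $G\theta$. Its score at $0$ is $\pm G$.

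**Lemma A.2 (Walk on a Circle).** Let $n\ge1$, $N=8\lceil\sqrt n\rceil$ and $\delta=2\pi/N$. On the set $\mathbb T_N$ of $N$-th roots of unity, let $\xi_0(z)=(1+\frac12\mathrm{Re}\,z)/N$. Draw $z_0\sim\xi_0$ and set $z_j=z_{j-1}e^{\mathrm i\delta c_j}$ for $\theta$-coins $c_j$. Then:

1. At $\theta=0$, $z_j$ has law $(1+\frac12\cos^j\!\delta\;\mathrm{Re}\,z)/N\ge1/(2N)$.
2. The function $m(\theta)=\mathbb E\,\mathrm{Im}\,z_n$ satisfies $m(0)=0$ and $\nabla m\ge G\sqrt n/32$.

*Proof.* Averaging $\mathrm{Re}(ze^{\pm\mathrm i\delta})$ gives $\cos\delta\;\mathrm{Re}\,z$, which proves the first claim. Next, $\mathbb Ez_n=\frac14(\cos\delta+\mathrm iG\theta\sin\delta)^n$, so $\nabla m=\frac14Gn\sin\delta\cos^{n-1}\delta$. We have $\pi/(8\sqrt n)\le\delta\le\pi/(4\sqrt n)$. Hence $\sin\delta\ge1/(4\sqrt n)$ and $\cos^{n-1}\delta\ge1-n\delta^2/2\ge1/2$. ∎

For $f=\phi^\top c$ and $\nu\in\mathbb R^d$, write $\nu(f)=\nu^\top c$.

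**Lemma A.3 (Error Decomposition).** Let $n\le H$ and $f_1,\dots,f_n\in\mathcal F$. Put $U_h(s)=\mathbb E^{\pi_\theta}[\sum_{j=h}^nf_j(x_j)\mid s_h=s]$. If $\hat\Sigma_1,\dots,\hat\Sigma_{n-1}$ are invertible, then for every $\theta$ near $0$,
$$\sum_{h\le n}(\hat\nu_h-\nu_h)(f_h)=\frac1K\sum_{h<n}\sum_k\hat\omega_h(x_h^k)\big[U_{h+1}(s_{h+1}^k)-(p_hU_{h+1})(x_h^k)\big].$$

*Proof.* Let $q_n=f_n$ and $q_h=f_h+p_hU_{h+1}$. These lie in $\mathcal F$ by completeness. For $f\in\mathcal F$ we have $\frac1K\sum_k\hat\omega_h(x_h^k)f(x_h^k)=\hat\nu_h(f)$. So the $h$-th term on the right equals $\hat\nu_{h+1}(q_{h+1})-\hat\nu_h(q_h)+\hat\nu_h(f_h)$. The sum telescopes, and $\hat\nu_1(q_1)=\nu_1(q_1)=\sum_h\nu_h(f_h)$. ∎

**Lemma A.4 (Unknown Damping).** Let $M=\lceil H/2\rceil$ and $K\ge BH$. Suppose $\mathcal M$ contains instances indexed by $\rho\in[0,1]$ that differ only in their transitions and have $\nabla v=\frac\zeta2\sum_{j=0}^{M-1}\rho^j$ for some $\zeta>0$. Suppose the data under $\rho=1$ and $\rho=1-\Delta$ have divergence at most $6KH\Delta^2/B$. Then $\mathcal R_K(\mathcal M)\gtrsim\zeta^2H^3B/K$.

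*Proof.* Take $\Delta^2=B/(12KH)$, so that $\Delta\le1/H$. For $j\le H$ we have $1-(1-\Delta)^j\ge j\Delta/2$. The two gradients therefore differ by at least $\zeta\Delta M(M-1)/8$. Apply Lemma A.1. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 6.1

The conditional second moments of $\varepsilon_h$ and $\nabla\varepsilon_h$ are at most $H^2$ and $H^2g^2$. By (1),
$$\Lambda\le2\sum_h\big(H^2\|\nabla\nu_h\|_h^2+H^2g^2\|\nu_h\|_h^2\big)\le10BH^3g^2.$$

Let $\kappa=BH/K\le1/16$ and $|f|_h^2=\frac1K\sum_kf(x_h^k)^2$. Let $I_h$ indicate the event that $\hat\Sigma_j\succeq\Sigma_j/2$ for all $j\le h$. Given the data up to $x_h^1,\dots,x_h^K$, both $I_h$ and $\hat\omega_h$ are fixed, and the next states are independent with laws $p_h(\cdot|x_h^k)$. Hence the summands in Lemma A.3, each multiplied by its $I_h$, are orthogonal. So are their derivatives.

**Step 1: the feature means.** Define
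$$A_0=\max_h\mathbb E\,I_h\|\hat\nu_h-\nu_h\|_h^2,\qquad A_1=\max_h\mathbb E\,I_h\|\nabla\hat\nu_h-\nabla\nu_h\|_h^2 .$$
Both are finite because the sample space is finite. When $I_h=1$, we have $|\phi^\top\hat\Sigma_h^{-1}u|_h^2\le2\|u\|_h^2$ for all $u$. Thus
$$\mathbb E\,I_h|\hat\omega_h|_h^2\le4(B+A_0),\qquad \mathbb E\,I_h|\nabla\hat\omega_h|_h^2\le4(4Bg^2+A_1).$$
Apply Lemma A.3 coordinatewise with $f_n=\Sigma_n^{-1/2}\phi$ and all other $f_h=0$. Here $\|U_h\|^2\le B$ and $\|\nabla U_h\|^2\le4Bg^2$. Since $I_n\le I_h$ for $h\le n$, orthogonality gives
$$A_0\le4\kappa(B+A_0),\qquad A_1\le2\kappa\big[4(4Bg^2+A_1)+16g^2(B+A_0)\big].$$
It follows that $A_0\le\frac{16}3\kappa B$ and $A_1\le150\kappa Bg^2$.

**Step 2: the weights.** Let $\tilde\nu_h=\frac1K\sum_k\phi(x_h^k)\omega_h(x_h^k)$. Then $\hat\omega_h-\omega_h=\phi^\top\hat\Sigma_h^{-1}(\hat\nu_h-\tilde\nu_h)$. The vector $\tilde\nu_h$ is an i.i.d. average with mean $\nu_h$, so
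$$\mathbb E\|\tilde\nu_h-\nu_h\|_h^2\le B\|\nu_h\|_h^2/K\le\kappa B.$$
Likewise $\mathbb E\|\nabla\tilde\nu_h-\nabla\nu_h\|_h^2\le4\kappa Bg^2$. With Step 1, this gives
$$\mathbb E\,I_h|\hat\omega_h-\omega_h|_h^2\lesssim\kappa B,\qquad \mathbb E\,I_h|\nabla\hat\omega_h-\nabla\omega_h|_h^2\lesssim\kappa Bg^2 .$$

**Step 3: the error.** Apply Lemma A.3 with $f_h=r_h$. On $\{I_H=1\}$ it gives $\nabla\hat v-\nabla v=E_1+E_2$, where
$$E_1=\frac1K\sum_{h<H,\,k}\nabla(\omega_h\varepsilon_h),\qquad E_2=\frac1K\sum_{h<H,\,k}I_h\nabla\big((\hat\omega_h-\omega_h)\varepsilon_h\big),$$
and the summands are evaluated at $(x_h^k,s_{h+1}^k)$. By orthogonality, $\mathbb EE_1^2=\Lambda/K$ and
$$\mathbb EE_2^2\lesssim (H/K)\,H^2\kappa Bg^2=\kappa^2H^2g^2.$$
Clipping does not increase the error, since $|\nabla v|\le Hg$.

It remains to handle $\{I_H=0\}$. We use the matrix Chernoff bound [17]: an average of $K$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$ has an eigenvalue below $1/2$ with probability at most $de^{-K/(8B)}$. Since $d\le B\le e^{K/(16B)}$,
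$$\mathbb P(I_H=0)\le He^{-K/(16B)}\lesssim\kappa^2.$$
On this event the squared error is at most $4H^2g^2$. ∎

### B.2 Proof of Theorem 6.2

**Upper bound.** Take $g=G\sqrt H/2$ in Theorem 6.1. The remainder is $O(G^2H^3/K)$, which is at most a constant times the claimed rate because $W\ge X$. It suffices to bound $\Lambda$.

Define $R_h(y|x)=\phi(x)^\top\Sigma_h^{-1}\phi(y)\,\bar\mu_h(y)$. It satisfies $R_hf=f$ for all $f\in\mathcal F$. By positivity and $1\in\mathcal F$, it is a Markov kernel. Consider the auxiliary chain
$$s_1\sim\xi,\qquad a_h\sim\pi_{\theta,h}(\cdot|s_h),\qquad y_h\sim R_h(\cdot|s_h,a_h),\qquad s_{h+1}\sim p_h(\cdot|y_h),$$
with rewards $r_h(y_h)$ and expectation $\tilde{\mathbb E}$.

The kernel $R_h$ fixes $Q_h$ and $\phi$. By completeness and induction, for every $\theta$ near $0$ this chain has value functions $V_h$ and satisfies $\tilde{\mathbb E}\phi(s_h,a_h)=\nu_h$. Therefore $y_h$ has law $\omega_h\bar\mu_h$. In particular, $\tilde{\mathbb E}\,\omega_h(y_h)\le X$ at $\theta=0$.

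Let $Z_h=\sum_{j\le h}\nabla\log\pi_j(a_j|s_j)$. This is a martingale with increments bounded by $G$. The likelihood-ratio formula gives
$$\nabla\omega_h(y)\,\bar\mu_h(y)=\tilde{\mathbb E}\big[Z_h\mathbf 1\{y_h=y\}\big].$$
Put $D_h=Z_h\,\varepsilon_h(y_h,s_{h+1})+\nabla\varepsilon_h(y_h,s_{h+1})$. Given $y_h$, the state $s_{h+1}$ is independent of $Z_h$. By Jensen's inequality,
$$\Lambda=\sum_{h<H}\tilde{\mathbb E}\Big[\omega_h(y_h)\,\tilde{\mathbb E}[D_h\mid y_h,s_{h+1}]^2\Big]\le\sum_{h<H}\tilde{\mathbb E}\big[\omega_h(y_h)D_h^2\big]. \tag{2}$$

Let $Y=Z_H\sum_jr_j(y_j)$. Its conditional mean given the history through $s_{h+1}$ is
$$\Big(\sum_{j\le h}r_j(y_j)+V_{h+1}(s_{h+1})\Big)Z_h+\nabla V_{h+1}(s_{h+1}).$$
So $D_h$ is the increment of the Doob martingale of $Y$ when $s_{h+1}$ is revealed. Hence $\sum_h\tilde{\mathbb E}D_h^2\le\tilde{\mathbb E}Y^2\le G^2H^3$, and (2) gives
$$\Lambda\le G^2H^3W. \tag{3}$$

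Now fix $u\ge1$, and let $\tau$ be the first $h$ with $|Z_h|>uG\sqrt H$. For $h<\tau$,
$$|D_h|\le H|Z_h|+2Hg\le2uGH^{3/2}.$$
On $\{\tau\le H\}$, condition on the history $\mathcal H_\tau$ through $a_\tau$. Since $|Z_\tau|\le2uG\sqrt H$, orthogonality gives
$$\tilde{\mathbb E}\Big[\sum_{h\ge\tau}D_h^2\,\Big|\,\mathcal H_\tau\Big]\le\tilde{\mathbb E}[Y^2\mid\mathcal H_\tau]\le H^2(Z_\tau^2+G^2H)\le5u^2G^2H^3 .$$
In (2), use the mean of $\omega_h$ for $h<\tau$ and its maximum for $h\ge\tau$. This yields
$$\Lambda\le u^2G^2H^3\big(4HX+5W\,\tilde{\mathbb P}(\tau\le H)\big).$$
The maximal Azuma inequality bounds the probability by $2e^{-u^2/2}$.

Write $z=W/(HX)$. The choice $u^2=2\log(e+z)$ gives $\Lambda\le28G^2H^4X\log(e+z)$. The choice $u^2=H$ makes the probability zero and gives $\Lambda\le4G^2H^5X$. For $z\ge1$, use $\log(e+z)\le2\log(1+z)$. For $z\le1$, use (3) and $z\le2\log(1+z)$. In all cases,
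$$\Lambda\le56\,G^2H^4X\min\{H,\log(1+z)\}.$$

**Lower bound: the instance.** The instance first creates a rare event with a large score. It then feeds that event slowly into a poorly covered transition.

Fix integers $1\le\ell,J\le H/3$ and a number $w\ge1$. Let $n=\lfloor H/(3\ell)\rfloor\ge H/(6\ell)$, and take $N\le10\sqrt H$ from Lemma A.2. The states are $\mathbb T_N\cup\{\mathsf{wait},\mathsf{good},\mathsf{bad}\}$ and the actions are $\pm1$. The initial distribution is $\frac14\xi_0$ on the circle and $\frac14$ on each named state. Unless specified below, states do not move, rewards are zero, and both policies are uniform.

- *Phase 1* consists of $\ell$ rounds of $n$ steps. On the circle the target plays a $\theta$-coin, and action $a$ multiplies the state by $e^{\mathrm i\delta a}$. In the last transition of a round, the rotated point $z$ passes a test with probability $(1+\mathrm{Im}\,z)/2$. Failing leads to $\mathsf{bad}$. Passing leads to a fresh draw from $\xi_0$, or to $\mathsf{wait}$ in round $\ell$. At step $\ell n$, the state $\mathsf{wait}$ itself moves to a draw from $\xi_0$.
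- *Phase 2* lasts $J$ steps. In $\mathsf{wait}$, action $+1$ leads to $\mathsf{good}$ with an unknown probability $q$ and to $\mathsf{bad}$ otherwise. The target plays it with probability $\alpha=1/(2J)$, and the behavior policy with probability $\alpha/w$.
- *Phase 3* consists of the remaining $H_3\ge H/3$ steps. The state $\mathsf{good}$ pays reward $1$.

At the start of Phase 2, the target is in $\mathsf{wait}$ with probability $P(\theta)=\frac14\big(\frac{1+m(\theta)}2\big)^\ell$. So $P=2^{-\ell-2}$ and $\nabla P=P\ell\,\nabla m\gtrsim PG\sqrt{H\ell}$. Since $1-(1-\alpha)^J\ge1/3$,
$$\nabla v=qA,\qquad A=H_3\big(1-(1-\alpha)^J\big)\nabla P\gtrsim PGH^{3/2}\sqrt\ell .$$

**Lower bound: coverage.** The two occupancy measures agree throughout Phase 1, and on the circle at all times. Afterwards the density ratio is bounded as follows.

- In $\mathsf{good}$ and $\mathsf{bad}$ it is at most $5/4$. Each state starts Phase 2 with mass at least $1/4$, and the target adds at most $P/2\le1/16$.
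- At $(\mathsf{wait},+1)$ in Phase 2 it is at most $w$, and the target mass there is at most $P\alpha$.
- At all other pairs in $\mathsf{wait}$ it is at most $1$.

The behavior mass is at least $P/(2N)$ for each pair on the circle, $P/(4Jw)$ for each pair in $\mathsf{wait}$, and $1/8$ for the rest. So for every $q$, the instance lies in $\mathcal M_+(B,X,W)$ provided that
$$w\le W,\qquad \frac54+\frac{Pw}{2J}\le X,\qquad \max\Big\{\frac{2N}P,\frac{4Jw}P\Big\}\le B. \tag{4}$$

Compare $q=\frac12+\Delta$ with $q=\frac12$, where $\Delta^2=w/(4KP)$. By (4) and $K\ge B$, we have $\Delta\le1/4$. A trajectory meets the unknown transition with probability at most $P/(2w)$. The divergence is therefore at most $2KP\Delta^2/w=1/2$, and Lemma A.1 gives
$$\mathcal R_K\gtrsim G^2H^3\,\ell Pw/K. \tag{5}$$

**Lower bound: parameters.** Let $t=W/X$, so that $B\ge t^2X$. We need (4) together with
$$\ell Pw\gtrsim XH\min\{H,\log(1+t/H)\}.$$
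Note that $H\log(1+t/H)\le t$.

If $t<12$, take $\ell=J=1$ and $w=X$. Then (4) holds because $B\ge\max\{16N,32X\}$. Also $\ell Pw=X/8\gtrsim Xt$.

If $t\ge12$, take
$$J=\min\{\lfloor H/3\rfloor,\lfloor t/12\rfloor\},\qquad \ell=\min\Big\{\lfloor H/3\rfloor,\Big\lfloor\log_2\frac t{6J}\Big\rfloor\Big\},\qquad w=2^{\ell+1}JX .$$
Then $\ell\ge1$, $2^\ell J\le t/6$ and $Pw=JX/2$. Hence $w\le W$, $\frac54+\frac X4\le X$, and $4Jw/P=32(2^\ell J)^2X\le B$.

If $\ell=1$, then $2N/P=16N\le B$. If $\ell\ge2$, then $t\ge24J$, which forces $J=\lfloor H/3\rfloor\ge H/4$. In that case
$$2N/P=8N2^\ell\le80\sqrt H\cdot\frac{2t}{3H}\le16t\le B.$$
So (4) holds, and $\ell Pw=\ell JX/2$.

If $J=\lfloor t/12\rfloor$, then $\ell J\ge t/24$. Otherwise $J\ge H/4$ and $t/(6J)\ge\max\{2,t/(2H)\}$, so $\ell\gtrsim\min\{H,\log(1+t/H)\}$. In both cases (5) gives the claim.

Finally, when $\ell=\lfloor H/3\rfloor$ we have $n=1$ and $N=8$. This is the eleven-state instance. ∎

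### B.3 Proof of Theorem 6.3

The upper bound is Theorem 6.1 with $g=G\sqrt H/2$, using $K\ge BH$.

For the lower bound, let $n=\lfloor H/2\rfloor$ and $\eta^2=3/B\le1/2$. Take the states $\mathbb T_N$ and the initial distribution $\xi_0$ from Lemma A.2. There are four actions, with
$$\psi(z,\pm1)=ze^{\pm\mathrm i\delta},\qquad\psi(z,\mathsf{keep})=z,\qquad\psi(z,\mathsf{probe})=\eta z .$$
The features are $\phi=(1,\mathrm{Re}\,\psi,\mathrm{Im}\,\psi)$.

At step $h$, the next state is $\pm\psi/|\psi|$ with probability $(1\pm\rho_h|\psi|)/2$. Here $\rho_h=1$ for $h\le n$, and $\rho_h=\rho$ is unknown for $h>n$. At step $n$ only, the new state $z'$ is then replaced by $-\overline{z'}$ with probability $1/2$. The reward is $(1+\mathrm{Im}\,\psi)/2$ for $h>n$ and zero before.

For $h\le n$, the target plays a $\theta$-coin and the behavior policy plays a fair coin. For $h>n$, the target plays $\mathsf{keep}$ and the behavior policy plays $\mathsf{probe}$.

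*Completeness.* The target ignores the state, so averaging $\psi(z',a)$ over its action gives a fixed complex multiple of $z'$. The conditional mean of $z'$ is $\rho_h\psi$, or $\mathrm i\,\mathrm{Im}\,\psi$ at step $n$. Both are real-linear in $\psi$. So Assumption 4.1 holds.

*Coverage.* For $h\le n$ the two occupancy measures agree, so $\omega_h=1$. By Lemma A.2 we have $\Sigma_h\succeq\frac12\mathrm{diag}(1,\frac12,\frac12)$, so the leverage is at most $6$.

At $\theta=0$, the reflection at step $n$ makes the state uniform. It stays uniform under both policies for every $\rho$. For $h>n$ we thus have $\nu_h=(1,0,0)$ and $\Sigma_h=\mathrm{diag}(1,\eta^2/2,\eta^2/2)$. Again $\omega_h=1$, and the leverage is at most $1+2/\eta^2\le B$. Hence $\chi^2_{\mathcal F}=0$.

*Risk.* The reflection preserves $\mathrm{Im}\,z$. The target's mean reward at step $n+1+j$ is therefore $(1+\rho^jm(\theta))/2$. Between $\rho=1$ and $\rho=1-\Delta$, each $\mathsf{probe}$ transition contributes divergence at most $2\eta^2\Delta^2=6\Delta^2/B$. Lemma A.4 applies with $\zeta=\nabla m\gtrsim G\sqrt H$. ∎

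### B.4 Proof of Theorem 6.4

Let $n=\lfloor H/2\rfloor$. By Proposition 4.5, $L_d(n)\ge L_d(H)/3$. For the lower bounds, take a program $(\sigma_h)_{h\le n}$ attaining $L_d(n)$ in part (a) and $L_S(n)$ in part (b). We may assume that $\sigma_1$ ignores the current state, and that the program ends in state $1$ if it accepts and in state $2$ otherwise.

**(a) Upper bound.** The kernels have rank at most $d$. Apply Theorem 6.1 with $g=GL_d(H)$.

**(a) Lower bound.** Let $\eta^2=d/B\le1/2$. The states are $[d]$, the actions are $[d]\cup\{+,-\}$, and
$$\phi(s,a)=e_a\quad(a\in[d]),\qquad\phi(s,\pm)=\tfrac{1\pm\eta}2e_1+\tfrac{1\mp\eta}2e_2 .$$
The next state is drawn from the probability vector $\phi(s,a)$. For $h>n$, states $1$ and $2$ are then swapped with probability $(1-\rho)/2$. The reward is $\phi_1$ for $h>n$ and zero before. This is a linear MDP.

The target plays $a=\sigma_h(s,c_h)$ with a $\theta$-coin $c_h$ for $h\le n$, and $a=s$ afterwards. The behavior policy is uniform on $\{+,-,3,\dots,d\}$.

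The features of these $d$ actions form a basis. A vector with coefficients $c$ in that basis has leverage $d\|c\|^2$. The largest leverage is that of $e_1$ and $e_2$, namely $d(1+\eta^{-2})/2\le B$.

Let $m(\theta)=2\,\mathbb P_\theta(\text{accept})-1$. The target's mean reward at step $n+1+j$ is $(1+\rho^jm(\theta))/2$. Each step after $n$ contributes divergence at most $\frac2d\cdot2\eta^2\Delta^2=4\Delta^2/B$. Lemma A.4 applies with $\zeta=2GL_d(n)$.

**(b) Upper bound.** Let $g=GL_S(H)$. Draw $F_h(x)\sim p_h(\cdot|x)$ independently for all $h$ and $x$. Let $v^F$ be the target's value in the MDP with deterministic transitions $F$. Proposition 4.4 gives $|\nabla v^F|\le Hg$.

Conditioning on $F_h(x)=s'$ replaces one transition law by a point mass. So for every $\theta$,
$$\mathbb E[v^F\mid F_h(x)=s']=v+\mu_h(x)\,\varepsilon_h(x,s').$$
The centered conditional expectations of $\nabla v^F$ given the independent variables $F_h(x)$ are projections onto mutually orthogonal subspaces. By Bessel's inequality,
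$$\Lambda=\sum_{h<H,\,x}\frac{\mathrm{Var}\big(\mathbb E[\nabla v^F\mid F_h(x)]\big)}{\bar\mu_h(x)}\le B\,\mathrm{Var}(\nabla v^F)\le BH^2g^2 .$$
Since $K\ge BH^2$, the remainder in Theorem 6.1 is $O(BH^2g^2/K)$.

**(b) Lower bound.** The states are $[S]$, the initial distribution is uniform, and the actions are $+1,-1,0$. Action $0$ always leads to a uniform state. For $h\le n$, action $c=\pm1$ leads to $\sigma_h(s,c)$. For $h>n$, actions $\pm1$ keep the state, with one exception. At step $n+1$, the pair $(1,+1)$ leads to state $1$ with probability $q$ and to state $2$ otherwise. State $1$ pays reward $1$ after step $n+1$, and all other rewards are zero.

The target plays a $\theta$-coin for $h\le n$ and plays $+1$ afterwards. Thus $\nabla v=q\,(H-n-1)\,GL_S(n)$.

The behavior policy is uniform, except in state $1$ at step $n+1$. There it shifts probability from $+1$ to $-1$ until $\bar\mu_{n+1}(1,+1)=1/B$. Action $0$ gives every state mass at least $1/(3S)$ at every step. So this shift is possible, and all other pairs have mass at least $1/(9S)\ge1/B$.

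The divergence between $q=\frac12+\Delta$ and $q=\frac12$ is at most $4K\Delta^2/B$. Apply Lemma A.1 with $\Delta^2=B/(8K)$. ∎

## C Missing Proofs

### C.1 Proof of Proposition 4.4

The derivative in question equals $\mathbb E[(f(x_j)-\frac12)Z\mid s_i=s]$, where $Z$ is the sum of the scores from step $i$ to step $j$. The scores are orthogonal, so $\mathbb E[Z^2\mid s_i=s]\le G^2H$. This proves the first claim.

For the second claim, we write the process as a mixture of branching programs.

*The policy.* By Assumption 4.2, $\pi_h^\pm=\pi_h\pm\nabla\pi_h/G$ are policies. Choosing between them with a $\theta$-coin $c_h$ gives the policy $\pi_h+\theta\nabla\pi_h$. It agrees with $\pi_{\theta,h}$ to first order, so we may use it instead.

*The transitions.* Fix $h$, and discard next states that have probability zero from every $x$. The set
$$\Big\{u\ge0:\ \sum_{s'}u(s')\,p_h(s'|x)=1\text{ for all }x\Big\}$$
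is a bounded polytope containing the all-ones vector. Its equality constraints have rank at most $d$, so each vertex has at most $d$ nonzero coordinates. Write the all-ones vector as the mean of a random vertex $u_h$. Then $p_h$ is the mean of the Markov kernels $u_h(s')\,p_h(s'|x)$. Each of these has a range of at most $d$ next states, common to all $x$.

*The program.* Draw the $u_h$ independently. Then draw in advance a next state from the selected kernel for every $(h,x)$, an action from each $\pi_h^\pm(\cdot|s)$, and a uniform threshold $U\in[0,1]$. A trajectory uses each step once, so its law is unchanged. None of these draws depends on $\theta$.

Given the draws, $\mathbf 1\{f(x_j)\ge U\}$ is computed from $c_i,\dots,c_j$ by a program of width $d$ and length at most $H$. The derivative of its mean is at most $GL_d(H)$ in absolute value. Averaging over the draws completes the proof. ∎

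### C.2 Proof of Proposition 4.5

Padding with identity maps gives monotonicity. Fixing either the first $n$ or the last $n'$ bits of a program leaves a program of the same width. Hence $L_d(n+n')\le L_d(n)+L_d(n')$.

The upper bound is the theorem of [15, 16], as stated in [2, Corollary 2.4]. It says that every function $b$ computed by a read-once branching program of width $d$ and length $n\ge2$ satisfies $\sum_i|\mathbb E[b(c)c_i]|=O_d((\log n)^{d-2})$.

For completeness we recall the lower bound. Reading one bit gives $L_d(n)\ge1/2$. This settles the cases $d=2$ and $n<e^{4d}$. Otherwise let $k=\lfloor\log n/(4d)\rfloor\ge1$, and let the bits have mean $\theta$.

Let $b_1$ be the AND of $k$ bits. Let $q_j$ denote the acceptance probability of $b_j$, and let $b_{j+1}$ be the NOR of $M_j=\lceil k/q_j\rceil$ independent copies of $b_j$. The program $b_1$ has width $2$, and each NOR adds one absorbing state. We have $|\nabla q_1|/q_1=k$. By induction $q_j\in[e^{-3k},1/2]$, and
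$$\frac{|\nabla q_{j+1}|}{q_{j+1}}=\frac{M_j|\nabla q_j|}{1-q_j}\ge k\,\frac{|\nabla q_j|}{q_j}.$$
Finally, take the NOR of $\lceil1/q_{d-2}\rceil$ copies of $b_{d-2}$. It has width $d$ and length at most $e^{4kd}\le n$. It accepts with probability at least $e^{-3}$, so its derivative has magnitude at least $e^{-3}k^{d-2}$. ∎

## D Extension to Time-homogeneous Discounted MDP

Let $p$, $r$ and $\pi_\theta$ be stationary, with discount $\gamma\in[1/2,1)$ and $T=1/(1-\gamma)$. Suppose the data are $K$ independent transitions with $x\sim\bar\mu$. Define
$$\Sigma=\mathbb E_{\bar\mu}\phi\phi^\top,\qquad \omega=\frac1T\phi^\top\Sigma^{-1}\sum_{h\ge1}\gamma^{h-1}\nu_h,\qquad \varepsilon=\gamma\big(V(s')-(pV)(x)\big),$$
and let $\Lambda=T^2\,\mathbb E(\nabla(\omega\varepsilon))^2$. This is the asymptotic variance in [13, Appendix D], where $\bar\mu$ is an average occupancy measure.

Consider the class satisfying Assumptions 4.1–4.3 and $\mathbb E_{\bar\mu}\omega^2\le X$. For this class, [13] proves $\Lambda\lesssim G^2T^6X\log^2B$. We show that one factor of $T$ can be removed, while the squared logarithm cannot.

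**Theorem D.1.** Let $X\ge8$ and $B\ge64T^4X$. Over this class,
$$\sup\Lambda\asymp G^2T^5X\log^2(B/X).$$
Moreover, $\mathcal R_K\gtrsim G^2T^5X\log^2(B/X)/K$ for all $K\ge B$.

The upper bound here concerns the asymptotic variance only.

*Proof.* Put $u=\log(B/X)\ge\log1024$.

**Upper bound.** Run the auxiliary chain of Section B.2 forever. Let $\tau$ be independent of it, with $\mathbb P(\tau=h)=\gamma^{h-1}/T$. Then $y_\tau$ has law $\omega\bar\mu$. Also $|\varepsilon|\le T$ and
$$|\nabla V|\le\sum_h\gamma^{h-1}G\sqrt h/2\le GT^{3/2}/2.$$
The argument for (2) now gives
$$\Lambda\le G^2T^5\,\tilde{\mathbb E}[\omega(y_\tau)U^2],\qquad U=1+\frac{|Z_\tau|}{G\sqrt T}.$$
The time $\tau$ is stochastically dominated by $1+T\cdot\mathrm{Exp}(1)$. Hoeffding's lemma therefore gives $\tilde{\mathbb E}e^U\le2e\,\mathbb Ee^{\tau/(2T)}\le6e$.

On $\{U>u\}$ we have $U^2\le u^2e^{U-u}$. Since $\omega\le\sqrt{XB}$,
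$$\tilde{\mathbb E}[\omega(y_\tau)U^2]\le u^2\big(X+6e\sqrt{XB}\,e^{-u}\big)\lesssim Xu^2.$$

**Lower bound.** Let $N=\lfloor u\sqrt T/8\rfloor\ge1$. The instance is tabular, with states $\{-N,\dots,N\}\cup\{\mathsf{good}\}$ and actions $\pm1$. It starts at $0$. In the interior, the target plays a $\theta$-coin and the action is added to the state. Elsewhere the target is uniform.

The states $-N$ and $\mathsf{good}$ are absorbing, and only $\mathsf{good}$ pays reward $1$. From $N$ the chain moves to $-N$, except that $x^*=(N,+1)$ leads to $\mathsf{good}$ with probability $q$.

Let $\mu_q$ be the normalized discounted occupancy measure. The mass $\mu^*=\mu_q(x^*)$ does not depend on $q$. Define $\lambda>0$ by $\cosh\lambda=1/\gamma$, so that $\lambda\le2/\sqrt T$. Optional stopping of $\gamma^h\cosh(\lambda s_h)$ and symmetry give
$$\mu^*=\frac1{4T\cosh(N\lambda)}\ge\frac{e^{-u/4}}{4T}.$$
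Every path to $N$ has score exactly $GN$. Hence $\nabla\mu^*=GN\mu^*$ and $\nabla v=\gamma T^2qGN\mu^*$.

Set $\bar\mu(x^*)=2(\mu^*)^2/X$. This is at least $1/B$ because $8T^2\le e^{u/2}$. Give each other pair the mass $\mu_{1/2}(x)/2$ plus an equal share of what remains. Each share is at least $1/(28N)\ge1/B$.

Since $\mu_q$ is nonnegative and affine in $q\in[0,1]$, we have $\mu_q\le2\mu_{1/2}$. Therefore $\mathbb E_{\bar\mu}\omega^2\le4+X/2\le X$ for every $q$.

At $q=1/2$, the pair $x^*$ alone contributes $\gamma^2T^4G^2N^2X/8\gtrsim G^2T^5Xu^2$ to $\Lambda$. For the risk bound, compare $q=\frac12+\Delta$ with $q=\frac12$, where $\Delta^2=1/(8K\bar\mu(x^*))\le1/8$. Lemma A.1 gives $\mathcal R_K\gtrsim T^4G^2N^2X/K\gtrsim G^2T^5Xu^2/K$. ∎
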